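# A small-gain proof of the semiglobal error bound for symmetry-based observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Battilotti's semiglobal observer theorem. It bounds the asymptotic estimation error along bounded solutions of an ODE system that has a contracting one-parameter symmetry and a detectable linearization. The observer and the hypotheses, including the growth conditions on the symmetry and the nonlinear terms, are unchanged, while the disturbance constant is divided by at least $8\sqrt2$. Saturation makes the nonlinear terms a bounded input of a stable linear filter, so the upper limit of the error obeys a scalar inequality that can be solved directly. The same argument proves the global version of the theorem, for bounded disturbances, under one added growth condition on the output. This condition is automatic for linear time-invariant output maps.

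*Index Terms.* Nonlinear observers, symmetries, saturation, small gain.

## I. Introduction

Many nonlinear observers work because a stable linear error equation dominates the nonlinear terms. This goes back at least to Thau [2], and it underlies high-gain observers, where the domination comes from rescaling (see [3]). Homogeneous observers [4] use more general dilations. For unbounded solutions, the design can be driven by an estimate of the state norm [5], [6].

Symmetries were used in [7] to construct invariant observers, and in [8], [9] for gain adaptation and for delay systems. In [1], Battilotti uses a contracting symmetry to move solutions close to the origin and observes them there. The basic result is the semiglobal Theorem 5.1 of [1], on whose proof the other theorems of that paper rely.

That proof is the closest earlier work and the only one we know. It changes the time scale and represents the saturations and nonlinear increments by auxiliary matrices. It then applies a quadratic Lyapunov function to the perturbed error system under three tuning conditions, and concludes with a comparison lemma from [10].

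Our results, and their relation to [1], are as follows:

- In Section IV-A we obtain Theorem 5.1 of [1] for the same filter, under the same assumptions and with a smaller constant (Theorem 4.1). We keep the error variable and the two mean value estimates of [1], but replace its stability analysis. Only the unperturbed linear equation is analyzed, and the nonlinearity is absorbed in one inequality between numbers. The change of time scale, the auxiliary matrices and the comparison lemma are not needed.

- In Section IV-B we obtain the global Theorem 5.3 of [1] under one added growth condition on the output, which the argument in [1] uses tacitly (Theorem 4.2 and Remark 4.2). Most of that argument shows that the transformed time is increasing and unbounded. Our proof does not need this step.

The method is classical. Small-gain estimates between upper limits of signals in loops with saturation are due to Teel [11]; see also [12], and [13] for small-gain arguments in observer design. Our contribution is their application to these observers. No result of [1] is used in the proofs. We do not treat its variants for partial contraction, prescribed time or asymptotic symmetries.

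The systems under study are
$$D_tx=F(t,x,d),\qquad y=H(t,x,d),\qquad t\ge0, \tag{1}$$
with state $x\in\mathbb R^n$, disturbance $d\in\mathbb R^m$ and output $y\in\mathbb R^q$. The maps $F,H$ are smooth and (1) is forward complete. Disturbances and gains are Borel measurable and locally bounded, and differential equations hold almost everywhere.

## II. Notation

▶ *(norms).* $|\cdot|$ is the Euclidean norm or the induced matrix norm. For a function $\varphi$ of time,
$$\|\varphi\|_\infty=\sup_{t\ge0}|\varphi(t)|,\qquad \|\varphi\|_{\rm as}=\limsup_{t\to\infty}|\varphi(t)|.$$

▶ *(monotone functions).* A continuous, strictly increasing $\varphi:[0,\infty)\to[0,\infty)$ belongs to $\mathcal K$ if $\varphi(0)=0$, and to $\mathcal K_+$ otherwise. The unbounded members of $\mathcal K$ form $\mathcal K_\infty$. The class $\mathcal L$ consists of the positive continuous functions on $[0,\infty)$ that decrease to zero.

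▶ *(saturation functions).* $\mathrm{sat}_c:\mathbb R\to[-c,c]$ is $1$-Lipschitz, equals the identity on $[-c,c]$, and depends on $c>0$ in a locally Lipschitz way. It acts on vectors coordinatewise.

## III. Groups of transformations and symmetries

This section recalls the definitions of [1] that enter the theorems.

### A. One-parameter groups and time scales

Let $\Psi_p$ be a smooth local flow on $\mathbb R\times\mathbb R^n\times\mathbb R^m\times\mathbb R^q$, of the form
$$(t_p,x_p,d_p,y_p)=\big(\Psi^t_p(t),\ \Psi^x_p(t,x),\ \Psi^d_p(t,x,d),\ \Psi^y_p(t,y)\big). \tag{2}$$
In particular, $\Psi_{-p}$ is defined on the range of $\Psi_p$ and inverts it. As in the theorems of [1] considered here, $\Psi_p$ is defined everywhere for $p\ge0$, and $\Psi^t_p(0)=0$ (see [1, Section III-B]).

Put $a_p(t)=\partial_t\Psi_p^t(t)$. This number is nonzero by invertibility, continuous in $p$, and equal to $1$ at $p=0$. Hence $a_p(t)>0$ and $t_p\ge0$ for $p,t\ge0$.

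**Definition 3.1** *(Unbounded time scales).* The flow is *UU-transforming* if, for each $p>0$, $t_p\to\infty$ as $t\to\infty$. Equivalently, $\int_0^\infty a_p(t)\,dt=\infty$. ◀

### B. Contracting symmetries

**Definition 3.2** *(Symmetry).* The flow is a *symmetry* of (1) if, identically on its domain,
$$\begin{aligned}\partial_t\Psi^x_p+\partial_x\Psi^x_p\,F(t,x,d)&=a_p(t)F(t_p,x_p,d_p),\\ \Psi^y_p(t,H(t,x,d))&=H(t_p,x_p,d_p).\qquad\blacktriangleleft\end{aligned} \tag{3}$$

**Definition 3.3** *(State-input contraction).* Let $\sigma\in\mathcal K_\infty$ and $\mu\in\mathcal L$. Let $\Gamma^x_p,\Gamma^d_p$ be one-parameter groups of diagonal matrices whose entries are nondecreasing in $p$. The flow is *SI-contracting* with these data if
$$p\ge\sigma(|(x,d)|)\quad\Longrightarrow\quad |(\Gamma^x_px_p,\Gamma^d_pd_p)|\le\mu(p).\qquad\blacktriangleleft \tag{4}$$

For $p\ge0$ the diagonal entries of $\Gamma^x_p$ and $\Gamma^d_p$ are at least $1$. Define
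$$S_p\chi=\Gamma^x_{-p}\,\mathrm{sat}_{\mu(p)}(\Gamma^x_p\chi).$$
Each coordinate of this map has the form $s\mapsto\mathrm{sat}_{\mu(p)}(cs)/c$ with $c\ge1$. Thus $S_p$ is $1$-Lipschitz and $|S_p\chi|\le n\mu(p)$. Moreover, (4) gives
$$p\ge\sigma(|(x,d)|)\quad\Longrightarrow\quad S_px_p=x_p,\quad |(x_p,d_p)|\le\mu(p). \tag{5}$$

## IV. Symmetry-based observers

The observer estimates the transformed state $x_p$ by a vector $\chi$. Both its nonlinear terms and its final output depend on $\chi$ only through $S_p\chi$. We therefore estimate the saturated error $x_p-S_p\chi$, which is bounded before any stability argument is made. Its upper limit will be at most a small multiple of itself plus a disturbance term.

### A. Semiglobal observers

Let $A(t),B(t),C(t),D(t)$ be the Jacobians of $F$ and $H$ at $(x,d)=0$, and write
$$F=Ax+Bd+f(t,x,d),\qquad H=Cx+Dd+h(t,x,d),\qquad \Delta=\begin{pmatrix}f\\h\end{pmatrix}.$$
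The following assumptions, with their labels, are those of [1].

**Assumption S.1.** $\Psi_p$ is a UU-transforming, SI-contracting symmetry of (1). ◀

**Assumption S.2.** There are $p_0>0$, $\pi_1\in\mathcal K_+$ and $\pi_2\in\mathcal L$ such that, for $p\ge p_0$, $t\ge0$ and $|z|\le n\mu(p)$, the point $\Psi^x_{-p}(t_p,z)$ is defined and
$$|\partial_z\Psi^x_{-p}(t_p,z)|\le\pi_1(|z|)/\pi_2(p).\qquad\blacktriangleleft$$

**Assumption S.3.** There is $\pi_3\in\mathcal K$ with $|d_p|\le\pi_2(p)\pi_3(|d|)$ for all $p>0$ and all $(t,x,d)$. ◀

**Assumption S.4.** $B$ and $D$ are bounded on $[0,\infty)$. There are a bounded gain $K(t)$, a locally absolutely continuous symmetric matrix $P(t)$, and numbers $\underline P,\overline P>0$ such that $\underline PI\le P(t)\le\overline PI$ and
$$D_tP+P(A-KC)+(A-KC)^\top P<-2I$$
at each $t\ge0$ where $D_tP$ exists. ◀

**Assumption S.5.** There is $\xi\in\mathcal K$ with $|\partial_{(x,d)}\Delta(t,x,d)|\le\xi(|(x,d)|)$ for all $t\ge0$ and all $(x,d)$. ◀

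With the matrices evaluated at $t_p$, set
$$\mathcal O_p=A\chi+f(t_p,S_p\chi,0)+K\big(y_p-C\chi-h(t_p,S_p\chi,0)\big).$$
The filter of [1] is
$$D_t\chi=a_p(t)\,\mathcal O_p,\qquad \hat x=\Psi^x_{-p}(t_p,S_p\chi). \tag{6}$$
Its right-hand side is locally Lipschitz in $\chi$, and linear in $\chi$ up to a term that is bounded on bounded time intervals. Hence $\chi$ exists on $[0,\infty)$. By S.2, $\hat x$ is well defined when $p\ge p_0$.

The error bound involves two constants:
$$\gamma=\overline P\sqrt{\overline P/\underline P},\qquad b=\|B-KD\|_\infty.$$

**Theorem 4.1.** *Let Assumptions S.1–S.5 hold and let $N>0$. Put*
$$r=n\mu(p),\qquad \delta=(1+\|K\|_\infty)\,\xi(r).$$
*If $p\ge\max\{p_0,\sigma(N)\}$ and $\gamma\delta<1$, then for every solution of (1) with $\|(x,d)\|_\infty\le N$ and every $\chi(0)$, the filter (6) satisfies*
$$\|x-\hat x\|_{\rm as}\le\frac{\gamma(b+\delta)\pi_1(r)}{1-\gamma\delta}\cdot\frac{\|d_p\|_{\rm as}}{\pi_2(p)}. \tag{7}$$
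*In particular, for each $\varepsilon>0$ there is $p^*$, independent of the solution and of $\chi(0)$, such that for all $p\ge p^*$*
$$\|x-\hat x\|_{\rm as}\le\big(\varepsilon+\gamma\, b\,\pi_1(0)\big)\,\pi_3(\|d\|_\infty).\qquad\blacktriangleleft \tag{8}$$

The proof is in the Appendix.

**Remark 4.1.** Theorem 5.1 of [1], with brackets placed as at the end of its proof, asserts that for some $p$
$$\|x-\hat x\|_{\rm as}\le\Big(\varepsilon+8\sqrt2\,\gamma\,(1+\|K\|_\infty)(\|B\|_\infty+\|D\|_\infty)\,\pi_1(0)\Big)\pi_3(\|d\|_\infty).$$
This follows from (8), because $b\le(1+\|K\|_\infty)(\|B\|_\infty+\|D\|_\infty)$. ◀

**Example 4.1** *(The numerical factor in (8) is optimal).* Take $D_tx=-x+d$, $y=x$, with the symmetry $(t,e^{-p}x,e^{-p}d,e^{-p}y)$. The assumptions hold with $\Gamma^x_p=\Gamma^d_p=1$, $K=0$, any constant $P=\underline P=\overline P>1$, and
$$\sigma(s)=2\ln(1+s),\quad \mu(p)=e^{-p/2},\quad \pi_1(s)=1+s,\quad \pi_2(p)=e^{-p},\quad \pi_3(s)=\xi(s)=s.$$
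For $x\equiv d\equiv1$ and $\chi(0)=0$, the error equals $1$ for every $p$. The right side of (8) is $\varepsilon+P$, which can be arbitrarily close to $1$. So $\gamma$ cannot be replaced in (8) by $c\gamma$ for any absolute constant $c<1$. ◀

### B. Global observers

For solutions that may be unbounded, [1] lets $p$ grow with an estimate of the state norm. Let $g(t,x)=\partial_p\Psi^x_p(t,x)|_{p=0}$, so that $\partial_px_p=g(t_p,x_p)$ by the flow property. Put $J(t)=\partial_xg(t,0)$.

**Assumption SINE.** There are $\alpha\in\mathcal K$, $\beta\in\mathcal K_\infty$, $\eta,\Phi\in\mathcal K_+$, $\beta_0\ge0$ and a $C^1$ function $V(t,x)\ge0$ such that, along all solutions of (1),
$$D_tV\le-\alpha(V)+\Phi(|(y,d)|),\quad |x|\le\beta(V)+\beta_0,\quad \Phi(|(y,d)|)\le\eta(|(x,d)|).\quad\blacktriangleleft \tag{9}$$

**Assumption GS.1.** S.1 holds, $\|J\|_\infty<\infty$, and there is $\kappa\in\mathcal K$ with $|\partial_xg(t,x)-J(t)|\le\kappa(|x|)$ for all $t\ge0$ and all $x$. ◀

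**Assumption GS.4.** S.4 holds with a constant $P$. ◀

**Assumption GS.6.** The functions $\sigma,\beta,\pi_2$ are differentiable on $(0,\infty)$. For each $R>0$ there are $k_0,k_1\in\mathcal L$ and $k_2>0$ with the following property. If $t,\omega\ge0$, $u>0$, $s=R+\beta(u)$ and $p=\sigma(\omega+s)$, then
$$\sigma'(\omega+s)\,\beta'(u)\,\eta(s)\left(1+\frac{|\pi_2'(p)|}{\pi_2(p)}\right)\le k_0(\omega)\,a_p(t),\qquad a_p(t)\ge\frac{k_1(\omega)}{1+k_2t}.\quad\blacktriangleleft$$

These four assumptions follow from their namesakes in [1], where GS.1 and GS.6 also restrict the generator of $\Psi^t_p$. The next one is not stated in [1]. It refers to a given disturbance bound $N>0$.

**Assumption OG** *(output growth).* There is $c\ge N$ such that $\Phi(|y|+N)\le\eta(|x|+c)$ along all solutions with $\|d\|_\infty\le N$. ◀

The global filter of [1] is
$$\begin{aligned}
D_t\hat V&=\max\{\Phi(|y|+N)-\lambda_1\alpha(\hat V),\,0\},\qquad \hat V(0)\ge0,\\
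p&=\sigma\big(\omega_0+N+\beta(\hat V+\omega_1)\big),\\
D_t\chi&=a_p(t)\,\mathcal O_p+(D_tp)\big(J\chi+g(t_p,S_p\chi)-JS_p\chi\big),
\end{aligned} \tag{10}$$
with $\hat x$ as in (6). Both occurrences of $J$ are evaluated at $t_p$. One of them has the argument $t$ in [1], which we read as a misprint.

**Theorem 4.2.** *Let $N>0$, and let Assumptions SINE, GS.1, S.2, S.3, GS.4, S.5, GS.6 and OG hold. Fix $\lambda_1\in(0,1)$ and $\omega_1,\varepsilon>0$. For all sufficiently large $\omega_0$, the filter (10) satisfies (8) for every solution of (1) with $\|d\|_\infty\le N$, every $\chi(0)$ and every $\hat V(0)\ge0$.* ◀

**Remark 4.2.** The last inequality in (9) controls $\Phi(|(y,d)|)$, whereas (10) is driven by the larger quantity $\Phi(|y|+N)$. The proof in [1] applies GS.6 to $D_tp$ as though this larger quantity were also controlled by $\eta$. Assumption OG supplies that control, and we do not claim Theorem 5.3 of [1] without it.

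If $H=Cx+Dd$ with constant matrices, as in the examples of [1] for that theorem, OG follows from SINE. Indeed, let $L\ge1$ be the norm of the map $(x,d)\mapsto(y,d)$. Since $(x(0),d(0))$ is arbitrary, (9) gives $\Phi(Ls)\le\eta(s)$ for all $s\ge0$. For $|d|\le N$ we have $|y|+N\le L(|x|+2N)$, so OG holds with $c=2N$. ◀

## V. Conclusions

Under Assumptions S.1–S.5, the semiglobal error bound follows from the gain of the linearized filter and one scalar inequality. This route also gives the optimal numerical factor. Under the global assumptions and OG, the motion of the group parameter adds only one more small term to that inequality.

## Appendix: Proofs of main results

We need one textbook estimate for linear systems, which we prove in order to fix its constant. Put $\rho=\sqrt{\overline P/\underline P}$, so that $\gamma=\rho\overline P$.

**Lemma A.1.** *On $[T,\infty)$, let $a>0$, $M$ and $w$ be measurable and locally bounded, with $\int_T^\infty a=\infty$. Suppose that a locally absolutely continuous symmetric matrix $Q$ satisfies*
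$$\underline PI\le Q\le\overline PI,\qquad D_tQ+a(QM+M^\top Q)\le-2aI.$$
*Then every solution of $D_te=a(Me+w)$ satisfies*
$$|e(t)|\le\rho\exp\Big(-\int_T^t a/\overline P\Big)|e(T)|+\gamma\sup_{[T,t]}|w|, \tag{11}$$
*and consequently $\|e\|_{\rm as}\le\gamma\|w\|_{\rm as}$.*

*Proof.* When $w=0$, we have $D_t(e^\top Qe)\le-2a|e|^2\le-(2a/\overline P)\,e^\top Qe$. So the transition matrix from $s$ to $t\ge s$ has norm at most $\rho\exp(-\int_s^ta/\overline P)$. Variation of constants gives (11), because
$$\int_T^ta(s)\exp\Big(-\int_s^ta/\overline P\Big)\,ds\le\overline P.$$
For the last claim, apply (11) from any later initial time $T'$, let $t\to\infty$, and then let $T'\to\infty$. ∎

**Proof of Theorem 4.1.** Put $e=x_p-\chi$ and $\bar e=x_p-S_p\chi$. By (5), the points $(x_p,d_p)$ and $(S_p\chi,0)$ lie in the ball of radius $r$ about the origin, and $\bar e=S_px_p-S_p\chi$. Hence
$$|\bar e|\le\min\{|e|,\,2r\}. \tag{12}$$
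By (3), $D_tx_p=a_pF(t_p,x_p,d_p)$ and $y_p=H(t_p,x_p,d_p)$. Subtracting (6) gives
$$\begin{aligned}D_te&=a_p\big((A-KC)e+w\big),\\ w&=(B-KD)d_p+\begin{pmatrix}I&-K\end{pmatrix}\big(\Delta(t_p,x_p,d_p)-\Delta(t_p,S_p\chi,0)\big).\end{aligned} \tag{13}$$
Apply the mean value inequality on the ball, to $\Delta$ using S.5 and to $\Psi^x_{-p}$ using S.2. Since $x=\Psi^x_{-p}(t_p,x_p)$, we get
$$|w|\le\delta|\bar e|+(b+\delta)|d_p|,\qquad |x-\hat x|\le\frac{\pi_1(r)}{\pi_2(p)}\,|\bar e|. \tag{14}$$
By S.1 and S.4, Lemma A.1 applies to (13) with $Q(t)=P(t_p)$. Therefore
$$\|\bar e\|_{\rm as}\le\|e\|_{\rm as}\le\gamma\delta\,\|\bar e\|_{\rm as}+\gamma(b+\delta)\|d_p\|_{\rm as}.$$
The number $\|\bar e\|_{\rm as}$ is finite by (12). Solving for it and using (14) proves (7).

By S.3, the second factor in (7) is at most $\pi_3(\|d\|_\infty)$. As $p\to\infty$, both $r$ and $\delta$ tend to zero, so the first factor tends to $\gamma b\pi_1(0)$. This proves (8). ∎

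**Proof of Theorem 4.2.** Put
$$R=\beta_0+c,\qquad \omega=\omega_0+N-R,\qquad u=\hat V+\omega_1,\qquad s=R+\beta(u),$$
so that $p=\sigma(\omega+s)$. Take $\omega_0$ large enough that $\omega\ge\sigma^{-1}(p_0)$.

Since $0\le D_t\hat V\le\Phi(|y|+N)$, the function $\hat V$ exists for all $t\ge0$. Both $p$ and $\pi_2(p)$ are compositions of monotone, locally absolutely continuous functions, so they are locally absolutely continuous. As for (6), $\chi$ and $\hat x$ are then defined on $[0,\infty)$.

*The parameter moves slowly.* Whenever $V>u$, (9) and (10) give
$$D_t(V-u)\le-\alpha(V)+\lambda_1\alpha(\hat V)\le-(1-\lambda_1)\alpha(\omega_1)<0.$$
Hence $V\le u$ from some time $T$ on. For $t\ge T$ we have $|(x,d)|\le|x|+c\le s$, and OG gives $D_t\hat V\le\eta(s)$. Since $D_tp=\sigma'(\omega+s)\beta'(u)D_t\hat V$, Assumption GS.6 yields
$$0\le\frac{D_tp}{a_p}\left(1+\frac{|\pi_2'(p)|}{\pi_2(p)}\right)\le k_0(\omega),\qquad \int_T^\infty a_{p(t)}(t)\,dt=\infty. \tag{15}$$

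*The error equation gains one small term.* For $t\ge T$ we have $p\ge\sigma(|(x,d)|)$ and $p\ge\sigma(\omega)\ge p_0$. By monotonicity of $\mu,\xi,\pi_1$, the pointwise bounds (12) and (14) hold with the constants
$$r=n\mu(\sigma(\omega)),\qquad \delta=(1+\|K\|_\infty)\xi(r).$$
Now $D_tx_p$ contains the extra term $(D_tp)\,g(t_p,x_p)$. So the right side of the equation for $e$ in (13) gains $(D_tp)\,v$, where
$$v=Je+\big(g(t_p,x_p)-g(t_p,S_p\chi)-J\bar e\big).$$
By GS.1, the mean value inequality and (12), $|v|\le(\|J\|_\infty+\kappa(r))|e|$.

The normalized error $E=e/\pi_2(p)$ satisfies
$$D_tE=a_p\big((A-KC)E+W\big),\qquad W=\frac{w}{\pi_2(p)}+\frac{D_tp}{a_p}\cdot\frac{v-\pi_2'(p)E}{\pi_2(p)}.$$
By (12), (14), (15) and S.3,
$$|W|\le\delta_1|E|+(b+\delta)\pi_3(\|d\|_\infty),\qquad \delta_1=\delta+k_0(\omega)\big(1+\|J\|_\infty+\kappa(r)\big).$$

*Absorption.* The constants $r,\delta,\delta_1$ do not depend on the solution or on the initial state of the filter, and they tend to zero as $\omega_0\to\infty$. We may thus assume $\gamma\delta_1<1$.

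By GS.4 and (15), Lemma A.1 applies with $Q=P$. Because $P$ is constant, the only property of $t_p$ needed here is $t_p\ge0$. From (11),
$$(1-\gamma\delta_1)\max_{[T,t]}|E|\le\rho|E(T)|+\gamma(b+\delta)\pi_3(\|d\|_\infty),$$
so $E$ is bounded. The last claim of the lemma then gives
$$(1-\gamma\delta_1)\|E\|_{\rm as}\le\gamma(b+\delta)\pi_3(\|d\|_\infty).$$
Finally, $|x-\hat x|\le\pi_1(r)|E|$ by (12) and (14). The resulting coefficient $\gamma(b+\delta)\pi_1(r)/(1-\gamma\delta_1)$ tends to $\gamma b\pi_1(0)$ as $\omega_0\to\infty$, which proves (8). ∎
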